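# Instance-Level Sample Selection Reduces to Top-$m$ Identification When Queries Can Be Replayed

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) benefits from choosing demonstrations separately for each query, but training such a selector costs calls to a large language model (LLM). Recent work uses top-$m$ arm identification as an auxiliary objective for this training, with no guarantee for the resulting selector. We characterize the minimax number of calls for arbitrary non-linear reward classes.

We assume that each query's reward function on $K$ example subsets lies in a known class, that calls have Gaussian noise, that a query can be called repeatedly, and that subsets carry known prices. Rewards may depend on the query in any way. Competing to accuracy $\varepsilon$ with $M\ge K$ selectors then takes

$$\log M\cdot\Big(\sup_{\eta\ge\varepsilon}\frac{\eta}{\varepsilon}\,T(\eta)+\frac{1+H(\varepsilon)}{\varepsilon^2}\Big)$$

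calls in the worst case. Here $T$ is the worst-case cost of top-$m$ identification on a *single* query, and $H$ is the metric entropy of the class. The bounds match up to $\mathrm{polylog}(K/\varepsilon)$ factors in cost and accuracy, and an additive $\varepsilon^{-2}\log M$. The upper bound is an explicit black-box reduction. For exact-match rewards with arbitrary shortlists, the formula reduces to two combinatorial numbers. Without replay, the cost can be exponentially larger.

## 1 Introduction

The answer of an LLM depends on which demonstrations appear in its prompt. A pool of $n$ examples gives $K=\binom nk$ subsets of size $k$, and each evaluation of a subset costs an LLM call. *Task-level* methods search for one subset to use on all queries. *Instance-level* methods choose a subset for each query. One can do this by running a bandit algorithm on every query, but that cost recurs whenever a new query arrives.

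Venktesh, Levi and Anand (2026) propose to pay the cost once. Their method, DearICL, runs top-$m$ identification as an auxiliary objective and uses the collected rewards to train a non-linear ranker, which then selects subsets for new queries. It performs well empirically. Their sample complexity bound, however, concerns only the auxiliary problem, within the final shortlist. Two questions remain. How many LLM calls does a good instance-level selector require when rewards are non-linear? Is top-$m$ identification the right auxiliary problem?

The main difficulty is that queries differ. Each query may have a simple reward function while an average over queries has almost no structure, because non-linear classes are not closed under averaging. An algorithm for one query therefore cannot be run on averaged rewards. Solving many queries to full accuracy is also wasteful, since it multiplies the cost of a bandit run by the $\varepsilon^{-2}\log M$ queries needed for generalization.

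We answer both questions for a known reward class with Gaussian noise, replayable queries and known prices. Our algorithm is **LIFT** (**L**earning **I**nstance-level selectors **F**rom **T**op-$m$ identification). It runs a top-$m$ routine on the *residual* of a per-query surrogate, to find the subsets that the surrogate underrates. It does so at a random accuracy, so most queries are cheap. We prove the following results.

- **A characterization for every reward class** (Theorem 3.2). The cost of instance-level selection is determined by single-query top-$m$ identification and metric entropy, up to the slack stated in the abstract.
- **A comparison with task-level selection** (Theorem 3.3). Instance-level selection costs at most $8\log M$ times task-level selection at accuracy $\varepsilon/128$, plus $O(\varepsilon^{-2}\log M)$. This bound has no other logarithms, and it also holds without replay.
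- **A closed form for exact match** (Corollary 4.2). For binary rewards and arbitrary shortlists, the rate is $(s/\varepsilon+(1+d)/\varepsilon^2)\log M$, with the same slack. Here $d$ is the VC dimension and $s$ is a one-sided star number.
- **A separation** (Proposition 4.3). Limiting the number of calls per query can increase the cost exponentially.

## 2 Related Works

**Exemplar selection for ICL.** EXPLORA and CASE treat example subsets as arms and use linear surrogates (Purohit et al., 2024, 2025). DearICL uses a non-linear ranking surrogate. We take from DearICL the idea that top-$m$ identification should supply the data for an instance-level selector. Our algorithm is different, and we do not analyze DearICL itself.

**Top-$m$ identification.** GIFA is a general gap-index framework for linear rewards (Réda et al., 2021). We use the aggregate regret criterion of Zhou et al. (2014). Saad et al. (2023) allow several arms to be evaluated on one draw, and use this to adapt to covariances in context-free best-arm identification.

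**Policy learning.** Without reward structure, $O(K\varepsilon^{-2}\log M)$ calls suffice (Auer et al., 2002). Li et al. (2022) give instance-dependent bounds. Erez et al. (2026) obtain the tight rate $\widetilde\Theta((K/\varepsilon+r/\varepsilon^2)\log M)$ for $r$-sparse rewards, with one call per context. Corollary 4.2 shows that, with replay, a two-term rate of this kind governs every binary class. It does not improve their result in the sparse case.

The closest general theory is that of the decision-estimation coefficient (Foster et al., 2021, 2022; Chen et al., 2024; Chen and Rakhlin, 2025). It gives two-sided bounds through a min–max coefficient, typically under growth or localization conditions. When rewards vary between rounds, the coefficient is that of the convex hull of the class. Theorem 3.2 involves only the class itself, and the difference can be exponential (Proposition 4.3). Neither of our theorems needs a growth condition.

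**Techniques.** Our estimator uses randomized multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). The lower bounds use information about the optimal decision (Russo and Van Roy, 2016), minimax duality (Bubeck et al., 2015), and a hidden biased coordinate (Shamir, 2014). The star number is due to Hanneke and Yang (2015), and versions with a fixed center are studied by Hanneke (2024).

## 3 Methods

### 3.1 Problem Definition

#### 3.1.1 Subset Selection for ICL

Let $\mathcal A$ be a set of $K\ge2$ arms, one for each example subset. Fix a known reward class $\mathcal G\subseteq[0,1]^{\mathcal A}$. We take $\mathcal G$ finite to avoid measurability issues, and its size enters only through the entropy defined below. Also fix a family $\mathcal C$ of non-empty *shortlists* $B\subseteq\mathcal A$. The choice $\mathcal C=\{\mathcal A\}$ makes all arms always available.

Queries lie in a finite set $\mathcal V$. Each query $v$ has a known shortlist $B_v\in\mathcal C$ and known *prices* $c_v\in[0,1]^{B_v}$, such as token costs. A *task* is an arbitrary unknown distribution $D$ on $\mathcal V\times\mathcal G$. The learner has two operations.

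- A **draw** is free. It samples $(v,f)\sim D$ and reveals $v$.
- A **call** costs one unit. It names an earlier draw $(v,f)$ and an arm $a\in B_v$, and returns $f(a)+\xi$ with fresh noise $\xi\sim\mathcal N(0,1)$.

Calling the same draw more than once is *replay*. Algorithms may be randomized and adaptive. Each has some finite bound on its number of operations.

A *selector* $\pi$ maps each $v$ to a distribution on $B_v$. Its value is

$$V_D(\pi)=\mathbb E\,\langle\pi(v),f-c_v\rangle .$$

This also covers rankers scored by discounted cumulative gain, with the discounts scaled to sum to one. Given a class $\Pi$ of selectors, the *regret* of $\hat\pi$ is $\max_{\pi\in\Pi}V_D(\pi)-V_D(\hat\pi)$. The output $\hat\pi$ need not lie in $\Pi$, and it makes no LLM calls to choose an arm.

The **instance-level complexity** $N(\varepsilon,M)$ is the infimum of all $n$ with the following property. For every $\mathcal V$, with its shortlists and prices, and every $\Pi$ with $|\Pi|\le M$, some algorithm has expected regret at most $\varepsilon$ and at most $n$ expected calls on every task.

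The **task-level complexity** $N_0(\varepsilon)$ is defined in the same way, with $\mathcal V$ a single point and $\Pi$ the set of arms in its shortlist. The reward function $f$ still varies between draws.

#### 3.1.2 Top-$m$ Identification as the Auxiliary Objective

The auxiliary problem is an ordinary structured bandit with one unknown $f\in\mathcal G$. Given $B\in\mathcal C$, prices $c\in[0,1]^B$ and $1\le m\le|B|$, the *aggregate regret* of an $m$-set $U\subseteq B$ is

$$\max_{U'\subseteq B,\ |U'|=m}\frac1m\sum_{a\in U'}(f-c)(a)-\frac1m\sum_{a\in U}(f-c)(a).$$

It is at most $\eta$ whenever no arm outside $U$ beats an arm inside $U$ by more than $\eta$. This is the condition that gap-index stopping rules certify.

**Definition 3.1.** Let $T(\eta)$ be the least $n$ such that, for all $B,c,m$, some algorithm with at most $n$ calls has aggregate regret at most $\eta$ with probability at least $1/2$, for every $f\in\mathcal G$. Let $H(\varepsilon)$ be the logarithm of the largest size of a subset of $\mathcal G$ whose pairwise sup-norm distances on one shortlist exceed $\varepsilon$. Set

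$$\Phi(\varepsilon)=\sup_{\eta\ge\varepsilon}\frac\eta\varepsilon\,T(\eta)+\frac{1+H(\varepsilon)}{\varepsilon^2}.$$

Both $T$ and $H$ vanish on $[1,\infty)$, and $\Phi$ is non-increasing. Throughout, $C$ denotes a universal constant that may change between occurrences. We write $L=\log_2(K/\varepsilon)$ and $\|g\|_p^2=\sum_ap(a)g(a)^2$.

### 3.2 LIFT: From a Top-$m$ Routine to a Selector

Let $\alpha$ be the power of two in $(\varepsilon/(2C_0),\varepsilon/C_0]$, where $C_0$ is a large universal constant. Set

$$\ell=\lceil\log_2(2K/\alpha)\rceil,\qquad J=2\log_2(1/\alpha),\qquad \eta_j=2^{-j}/\alpha,\qquad\lambda=\alpha/(4J^2).$$

The two subroutines act on a single draw, with shortlist $B$. The first finds arms that a surrogate $h$ underrates, by using $h$ as the price vector.

> **Screen**$(h,B_0,\theta,m)$, for $B_0\subseteq B$
>
> 1. For $i=0,\dots,\ell-1$:
>    - Set $m_i=\lfloor\min(m,|B|)/2^i\rfloor$. Use price $h(a)$ on $B_i$ and price $1$ elsewhere.
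>    - If $m_i\ge1$, run top-$m_i$ identification $7\ell$ times at accuracy $\theta/(2\ell)$.
>    - Let $B_{i+1}$ be $B_i$ without the returned arms.
> 2. Return $B_0\setminus B_\ell$.

The second fits a surrogate and raises it on the screened arms.

> **Fit**$(p,j)$, for a distribution $p\ge1/(2K)$ on $B$
>
> 1. Call $\lceil16\cdot2^j\ell^3(H(\alpha/\ell^2)+2\log(4/\alpha^3))\rceil$ arms sampled from $p$. Let $h$ be the least-squares fit over a maximal $(\alpha/\ell^2)$-separated subset of $\mathcal G|_B$.
> 2. Set $\gamma^2=3\cdot2^{-j}/\ell^3$ and $A_i=\{a:2^{-i}<p(a)\le2^{1-i}\}$ for $1\le i\le\ell$.
> 3. For each power of two $\theta\in[\eta_j,1/2]$, let $S_\theta=\bigcup_i\mathrm{Screen}(h,A_i,\theta,\lfloor2^i\gamma^2/\theta^2\rfloor)$.
> 4. Return $u(a)=\min\big(1,\ h(a)+\max\{4\theta:a\in S_\theta\}\big)$, where $\max\emptyset=0$.

The main loop combines fits of different accuracies.

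> **Algorithm 1: LIFT**
>
> Start with $q_1$ uniform on $\Pi$. For $t=1,\dots,t_{\max}=\lceil\log M/(\lambda\alpha)\rceil$:
>
> **(a) Draw a query** $v_t$. Set $p_t=\mathbb E_{\pi\sim q_t}\pi(v_t)$ and $p=\frac12p_t+\frac12\mathrm{Unif}(B_{v_t})$.
>
> **(b) Choose an accuracy.** Sample $j_t\in\{0,\dots,J\}$ with $\mathbb P(j_t\ge j)=2^{-j}$.
>
> **(c) Fit and clip.** Set $w_0=0$. For $j=1,\dots,j_t$, set $u_j=\mathrm{Fit}(p,j)$ and $w_j=\min(u_j,\ w_{j-1}+2\eta_{j-1})$.
>
> **(d) Update.** Set $Y_t=\sum_{j=1}^{j_t}2^j(w_j-w_{j-1})$ and $q_{t+1}(\pi)\propto q_t(\pi)\exp\big(\lambda\langle\pi(v_t),Y_t-c_{v_t}\rangle\big)$.
>
> Return the mixture of selectors with weights $t_{\max}^{-1}\sum_tq_t$.

### 3.3 Sample Complexity Bounds

**Theorem 3.2 (Characterization).** *In the model of Section 3.1, for every $\mathcal G$ and $\mathcal C$, every $\varepsilon\in(0,1/2]$ and every $M\ge K$,*

$$\frac{\Phi(C\varepsilon)}{CL^4}-\frac1{\varepsilon^2}\ \le\ \frac{N(\varepsilon,M)}{\log M}\ \le\ CL^5\,\Phi\Big(\frac{\varepsilon}{CL^2}\Big).$$

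*LIFT attains the upper bound, which holds for all $M\ge2$.*

**Proof:** Appendix A gives the upper bound, and Appendix D gives the lower bound.

The subtracted term cannot simply be dropped. If all functions in $\mathcal G$ are constant, then $N=0$.

**Theorem 3.3 (Instance level versus task level).** *In the same model, for every $\mathcal G$, $\mathcal C$, $\varepsilon>0$ and $M\ge2$,*

$$\frac13\Big\lfloor\frac{\log M}{\log K}\Big\rfloor N_0(3\varepsilon)\ \le\ N(\varepsilon,M)\ \le\ 8\log M\,\Big(N_0\big(\tfrac{\varepsilon}{128}\big)+\big(\tfrac{128}\varepsilon\big)^2\Big).$$

*Both bounds also hold if the two problems allow at most $r$ calls per draw, for any $r\ge1$.*

**Proof:** Appendix C. The case $r=1$ is the usual contextual bandit feedback.

The upper bound in Theorem 3.2 rests on the following property of Fit.

**Lemma 3.4.** *Let $\Psi=\Phi(\alpha/\ell^2)$ and $1\le j\le J$. Then $\mathrm{Fit}(p,j)$ makes at most $C\ell^22^j\alpha^2\Psi$ calls. With probability at least $1-\alpha^3$, its output satisfies*

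$$u\ge f-2\eta_j\ \text{ on all of }B,\qquad\|u-f\|_p^2\le C2^{-j}.$$

The first inequality protects the best selector, even if it chooses arms that are rarely sampled. The second controls the variance. The cost doubles at each level while the squared error halves, so all levels contribute equally. For the converse, we turn a hard top-$m$ instance into a task in which one hidden arm is slightly more likely to belong to each query's top-$m$ set.

## 4 Results

We use the theorems to answer three questions. The proofs are in Appendix E.

**RQ1:** How does training a selector compare with running a bandit algorithm on each query?

**RQ2:** What determines the cost under exact-match rewards?

**RQ3:** Is replay needed?

### 4.1 Comparison with Per-Query Search

**Corollary 4.1.** *Suppose that $T(\eta)\le b\,\eta^{-\omega}$ for all $\eta>0$, where $b\ge1$ and $\omega\ge2$. Then $N(\varepsilon,M)\le L^{C\omega}\,b\,\varepsilon^{-\omega}\log M$ for $\varepsilon\le1/2$ and $M\ge2$.*

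For such classes, the budget of about $\log M$ single-query bandit runs trains a selector for the whole query distribution. Generalizing across queries costs no further power of $1/\varepsilon$. Since $\Phi\ge T$, Theorem 3.2 shows that about $\log M$ runs are also necessary, up to its stated slack.

### 4.2 Exact-Match Rewards

Let $\mathcal G\subseteq\{0,1\}^{\mathcal A}$ have VC dimension $d$. Let $s$ be the largest number of arms $a_1,\dots,a_s$ for which there are $f_1,\dots,f_s\in\mathcal G$ with $f_i(a_j)=\mathbf 1\{i=j\}$.

**Corollary 4.2.** *Let $\mathcal C$ contain all non-empty subsets of $\mathcal A$. For $M\ge K$ and $\varepsilon\le1/C$, up to powers of $L$,*

$$\frac{N(\varepsilon,M)}{\log M}+\frac1{\varepsilon^2}=\widetilde\Theta\Big(\frac s\varepsilon+\frac{1+d}{\varepsilon^2}\Big).$$

As an example, let the arms be the $k$-subsets $S$ of $n\ge k+r$ demonstrations, with $k,r\ge1$. Let each query have its own hidden set $R$ of at most $r$ demonstrations. The corollary gives these rates.

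| Role of $R$ | Reward of $S$ | Rate |
|---|---|---|
| Helpful | $\mathbf 1\{S\cap R\ne\emptyset\}$ | $(n-k+1)/\varepsilon+r/\varepsilon^2$ |
| Misleading | $\mathbf 1\{S\cap R=\emptyset\}$ | $\binom{k+r}{k}/\varepsilon+r/\varepsilon^2$ |

Learning to avoid misleading demonstrations can thus be exponentially harder than learning to include a helpful one. The two classes are related by $f\mapsto1-f$. They have the same VC dimension, eluder dimension and ordinary star number, so none of these measures detects the difference.

### 4.3 The Role of Replay

**Proposition 4.3.** *Let $d\ge3$, $\mathcal A=\mathbb F_2^d\setminus\{0\}$ and $\mathcal C=\{\mathcal A\}$. Let $\mathcal G$ be the class of linear maps to $\{0,1\}$. With replay, $N_0(1/16)\le d^{C}$ and $N(1/16,M)\le d^C\log M$. With at most $r$ calls per draw, $N_0(1/16)\ge2^{d-r-4}$, even with zero prices.*

Theorem 3.2 therefore fails under ordinary contextual bandit feedback. ICL offers the stronger access because a validation query can be rerun with any prompt.

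## 5 Conclusion

With replay and known prices, top-$m$ identification on one query and the entropy of the reward class determine the cost of instance-level selection, up to logarithmic slack and the full-information cost $\varepsilon^{-2}\log M$. This supports top-$m$ identification as an auxiliary objective and shows a near-optimal way to use it. LIFT applies it to each query separately, on the surrogate's residual, with varying $m$ and at a random accuracy.

## 6 Limitations

Our results count LLM calls and ignore computation. LIFT enumerates arms and selectors, and we report no experiments. The reward class must be known. The powers of $L$ are not optimized, which matters because $\log K$ can be of order $k\log n$.

The bounds are worst-case over tasks, selector classes and prices. LIFT's guarantee covers zero prices, but the general lower bound needs prices: a class may have one arm that is always best and still have large $T$. We do not know whether $m=1$ would suffice in Definition 3.1 for real-valued classes.

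## Appendix A: Proof of the Upper Bound in Theorem 3.2

### A.1 Screening

**Lemma A.1.** *Screen returns at most $14\ell m$ arms and makes at most $7\ell^2T(\theta/(2\ell))$ calls. Suppose that at most $m$ arms of $B_0$ have $f-h>\theta$. Then, with probability at least $1-\ell2^{-7\ell}$, it returns every arm of $B_0$ with $f-h>2\theta$.*

*Proof.* The cost bound is immediate, and the size bound follows from $\sum_im_i\le2m$. Put $\theta_i=\theta(1+i/\ell)$. We show by induction that at most $m_i$ arms of $B_i$ have $f-h>\theta_i$. This holds for $i=0$, and the step is trivial if $m_i=0$.

Otherwise, except with probability $2^{-7\ell}$, some run returns a set $U$ with aggregate regret at most $\theta/(2\ell)$. Call reward minus price the *utility*. Arms outside $B_i$ have utility at most $0$, so at most $m_i$ arms have utility above $\theta_i$.

Suppose that $x$ arms outside $U$ have utility above $\theta_{i+1}$. Then at least $x$ arms in $U$ have utility at most $\theta_i$. Exchanging them gains at least $x\theta/\ell$, and the gain is at most $m_i\theta/(2\ell)$. Hence $x\le\lfloor m_i/2\rfloor=m_{i+1}$. Finally, $m_\ell=0$ and $\theta_\ell=2\theta$. ∎

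### A.2 Proof of Lemma 3.4

Since $\ell\ge3$, the definition of $\Psi$ gives

$$1+H(\alpha/\ell^2)\le\frac{\alpha^2\Psi}{\ell^4},\qquad T\Big(\frac\theta{2\ell}\Big)\le\frac{2\alpha\Psi}{\ell\theta}\quad\text{for }\theta\ge\alpha.\tag{1}$$

**Regression.** Let $n$ be the number of calls in Step 1, and put $\beta=\alpha/\ell^2$. Consider $g$ in the separated set and an observation $y=f(a)+\xi$. With $e=g(a)-f(a)$, define

$$X_g=(y-g(a))^2-(y-f(a))^2=e^2-2e\xi .$$

Integrating over $\xi$ and using $|e|\le1$ gives

$$\mathbb E\exp(-X_g/4)=\mathbb E\exp(-e^2/8)\le\exp(-\|g-f\|_p^2/16).$$

By maximality, some $g_0$ in the set is within $\beta$ of $f$, and $\mathbb E\exp(X_{g_0}/4)\le\exp(3\beta^2/8)$. Apply Markov's inequality to the products over the sample, with a union bound over $g$. Since $\sum X_h\le\sum X_{g_0}$, with probability at least $1-\alpha^3/2$,

$$\|h-f\|_p^2\le6\beta^2+\frac{16\,(H(\beta)+2\log(4/\alpha^3))}n\le\gamma^2 .$$

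The last step uses $\alpha^2\le2^{-j}$ and $\ell\ge3$.

**Optimism.** The sets $A_i$ partition $B$. On the event above, at most $2^i\gamma^2/\theta^2$ arms of $A_i$ have $f-h>\theta$. There are at most $\ell$ values of $\theta$, so all screens succeed except with probability $\ell^32^{-7\ell}\le\alpha^3/2$.

If $(f-h)(a)>2\eta_j$, then $2\theta<(f-h)(a)\le4\theta$ for one of the values $\theta$ in Step 3. Thus $a\in S_\theta$ and $u(a)\ge f(a)$. Every other arm has $u(a)\ge h(a)\ge f(a)-2\eta_j$.

**Error.** By Lemma A.1,

$$p(S_\theta)\le\sum_{i=1}^\ell14\ell\cdot\frac{2^i\gamma^2}{\theta^2}\cdot2^{1-i}=\frac{28\ell^2\gamma^2}{\theta^2}.$$

Hence $\|u-h\|_p^2\le\sum_\theta16\theta^2p(S_\theta)\le C2^{-j}$. The triangle inequality gives the bound on $\|u-f\|_p^2$.

**Cost.** By (1), regression uses at most $C2^j\alpha^2\Psi$ calls. Screening uses at most $\sum_\theta14\ell^2\alpha\Psi/\theta\le28\ell^22^j\alpha^2\Psi$ calls. ∎

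### A.3 The Multilevel Estimator

Condition on the past and on $(v_t,f_t)$, and write $f=f_t$. For the analysis, generate all $J$ fits independently of $j_t$. They all satisfy Lemma 3.4 except with probability $J\alpha^3\le\alpha^2$. Every $w_j$ takes values in $[0,1]$.

On the good event we claim that

$$w_j\ge f-2\eta_j,\qquad\|w_j-f\|_p^2\le C2^{-j}\qquad(0\le j\le J).\tag{2}$$

This is clear for $j=0$. If $w_{j-1}+2\eta_{j-1}\ge f$, then $\min(u_j,f)\le w_j\le u_j$. So $w_j\ge f-2\eta_j$ and $|w_j-f|\le|u_j-f|$, which proves (2).

Averaging over $j_t$ gives $\mathbb EY_t=\mathbb Ew_J$. We have $\eta_J=\alpha$, $2^{-J}=\alpha^2$ and $p_t\le2p$. Therefore

$$\mathbb EY_t\ge f-3\alpha\ \text{ on }B_{v_t},\qquad\langle p_t,\mathbb EY_t-f\rangle\le C\alpha.\tag{3}$$

Clipping ensures $2^j(w_j-w_{j-1})\le4/\alpha$, so $Y_t\le4J/\alpha$ always. By Cauchy–Schwarz and (2),

$$\mathbb E\|Y_t\|_p^2\le J\sum_{j=1}^J2^j\,\mathbb E\|w_j-w_{j-1}\|_p^2\le J\sum_{j=1}^J2^j(C2^{-j}+\alpha^2)\le CJ^2.\tag{4}$$

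### A.4 Regret and Total Cost

Put $y_t(\pi)=\langle\pi(v_t),Y_t-c_{v_t}\rangle$, so that $\lambda y_t\le1$. We use $e^x\le1+x+x^2$ for $x\le1$. The standard potential argument for exponential weights gives, for every $\pi\in\Pi$,

$$\sum_t\big(y_t(\pi)-\langle q_t,y_t\rangle\big)\le\frac{\log M}\lambda+\lambda\sum_t\langle q_t,y_t^2\rangle .$$

By Jensen's inequality, $\langle q_t,y_t^2\rangle\le4\|Y_t\|_p^2+2$. Take expectations, apply (3) and (4), and divide by $t_{\max}$. The expected regret of the output is at most

$$\frac{\log M}{\lambda t_{\max}}+C\lambda J^2+C\alpha\le C\alpha .$$

This constant does not depend on $C_0$, so the regret is at most $\varepsilon$ when $C_0$ is large.

One round makes at most $\sum_j2^{-j}\cdot C\ell^22^j\alpha^2\Psi\le C\ell^3\alpha^2\Psi$ expected calls. The total is at most $C\ell^5\Psi\log M$. Since $\ell\le CL$ and $\Phi$ is non-increasing, the bound follows. ∎

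## Appendix B: Tools for the Lower Bounds

**Notation and setup.** Write $\bar N(\varepsilon)=N_0(\varepsilon)+\varepsilon^{-2}$. An *experiment* is an algorithm without an output. Its transcript $\tau$ includes its internal randomness, and $|\tau|$ is its number of calls. A *single-query experiment* uses one draw with a fixed shortlist $B$. We write $P_\nu$ for the law of its transcript when $f\sim\nu$, and $\bar f_\nu=\mathbb E_\nu f$.

The first lemma finds a prior under which the problem is unsolved and every experiment gathers information slowly.

**Lemma B.1.** *Let $\Theta$ be a compact metric space. Suppose that each $\vartheta\in\Theta$ continuously determines a task, the law of a label $z$ in a finite set $Z$ with $|Z|\ge2$, and a loss for each of finitely many outputs. Given $\vartheta$, the label is independent of the interaction. Let $\rho,\zeta>0$, and suppose that every algorithm has*

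$$\max_\vartheta\mathbb E_\vartheta[\mathrm{loss}+\zeta|\tau|]\ge\rho .$$

*Then there is a prior under which every fixed output has expected loss at least $\rho/2$, and every experiment has*

$$I(z;\tau)\le\frac{2\zeta\log|Z|}{\rho}\,\mathbb E|\tau| .$$

*Proof.* The risk $\vartheta\mapsto\mathbb E_\vartheta[\mathrm{loss}+\zeta|\tau|]$ is continuous, because the number of draws is bounded. The risks form a convex subset of $C(\Theta)$. It is disjoint from the open convex set of functions with maximum below $\rho$. By Hahn–Banach separation and the Riesz theorem, some prior gives every algorithm average risk at least $\rho$.

Let $R(\mu)$ be the infimum of the average risk under a prior $\mu$. Let $\mathrm{Ent}(\mu)$ be the entropy of $z$ under $\mu$, and put $\kappa=\rho/(2\log|Z|)$. The function $R-\kappa\,\mathrm{Ent}$ is upper semicontinuous on the weakly compact set of priors. Let $\mu$ maximize it. Then $R(\mu)\ge\rho-\kappa\log|Z|=\rho/2$, which proves the first claim.

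Now run an experiment, and let $\mu_\tau$ be the posterior. Continuing on fresh draws with a near-optimal algorithm for $\mu_\tau$ shows that

$$R(\mu)\le\zeta\,\mathbb E|\tau|+\mathbb ER(\mu_\tau).$$

To make the continuation measurable and bounded, take a countable dense family of risks, choose the best among its first $i$ members, and let $i\to\infty$.

By maximality, $R(\mu_\tau)-\kappa\,\mathrm{Ent}(\mu_\tau)\le R(\mu)-\kappa\,\mathrm{Ent}(\mu)$. Taking expectations,

$$\kappa\,I(z;\tau)=\kappa\big(\mathrm{Ent}(\mu)-\mathbb E\,\mathrm{Ent}(\mu_\tau)\big)\le R(\mu)-\mathbb ER(\mu_\tau)\le\zeta\,\mathbb E|\tau|.\qquad∎$$

The second lemma converts slow information on one query into a task-level lower bound.

**Lemma B.2.** *Let $z$ be a random index in a finite set. Let $\nu$ and $\nu_z$ be laws on $\mathcal G$, and let $x_z$ be distributions on $B$ with $\langle x_z,\bar f_{\nu_z}-\bar f_\nu\rangle\ge16\varepsilon$. Suppose that, for some $\iota>0$, every single-query experiment satisfies*

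$$\mathbb E_z\mathrm{KL}(P_\nu\|P_{\nu_z})\le\iota\,\mathbb E_\nu|\tau| .$$

*Then $1/\iota\le16\bar N(\varepsilon)$.*

*Proof.* We may assume that $\iota\le\varepsilon^2$. Use prices $\bar f_\nu$. On task $\nu_z$ the arms have values $G_z=\bar f_{\nu_z}-\bar f_\nu$, and $\max G_z\ge16\varepsilon$.

Under $\nu_z$, one observation of arm $a$ is sub-Gaussian with variance proxy $5/4$. The Donsker–Varadhan inequality gives $G_z(a)^2\le\frac52\mathrm{KL}(P_\nu\|P_{\nu_z})$ for this one-call experiment. By Jensen's inequality, every fixed distribution $x$ on $B$ satisfies

$$\mathbb E_z\langle x,G_z\rangle^2\le\tfrac52\,\iota.\tag{5}$$

Take $n>N_0(\varepsilon)$ and a corresponding algorithm. Stop it, with an arbitrary output, if it would exceed $8n$ calls. Let $\hat x$ be the output, and let $E$ be the event $\langle\hat x,G_z\rangle\ge8\varepsilon$.

On task $\nu_z$, Markov's inequality for the regret and for the cost gives $\mathbb P(E)\ge3/4$. On task $\nu$, the output is independent of $z$, so (5) gives $\mathbb P(E)\le1/4$. By Pinsker's inequality, the KL divergence between the full transcript laws under $\nu$ and $\nu_z$, averaged over $z$, is at least $1/2$.

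The draws are independent, so the likelihood ratio of the full transcript is a product over draws. Its $i$-th factor depends only on the calls to draw $i$. Under $\nu$, these calls are distributed as in a single-query experiment that simulates all other draws internally. That experiment does not depend on $z$. Summing the hypothesis over $i$ bounds the averaged divergence by $8n\iota$. Hence $1/\iota\le16n$. ∎

The third lemma dilutes a large gain to size $16\varepsilon$. It is the source of the factor $\eta/\varepsilon$ in $\Phi$.

**Lemma B.3.** *Let $(z,f)$ be jointly distributed, with $z$ in a finite set and $f\sim\nu$. Let $x_z$ be distributions on $B$ with $\mathbb E\langle x_z,f-\bar f_\nu\rangle\ge g\ge64\varepsilon$. Suppose that, for some $\iota>0$, every single-query experiment has $I(z;\tau)\le\iota\,\mathbb E|\tau|$. Then $g/\iota\le256\,\varepsilon\bar N(\varepsilon)$.*

*Proof.* Let $q$ be the law of $z$, and let $\mu_z$ be the law of $f$ given $z$. Put $g_z=\langle x_z,\bar f_{\mu_z}-\bar f_\nu\rangle$. Keep only the indices with $g_z\ge g/2$. Their total gain $W=\sum q(z)g_z$ is at least $g/2$. For these indices define

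$$q'(z)=\frac{q(z)g_z}W,\qquad\beta_z=\frac{16\varepsilon}{g_z}\le\frac12,\qquad\nu_z=(1-\beta_z)\nu+\beta_z\mu_z .$$

Then $\langle x_z,\bar f_{\nu_z}-\bar f_\nu\rangle=16\varepsilon$. For $0<\beta\le1/2$ and $y>0$,

$$\beta(y-1)-\log(1-\beta+\beta y)\le\tfrac\beta2\,(y\log y-y+1).$$

Indeed, both sides and their derivatives vanish at $y=1$. The second derivatives are ordered because $(1-\beta+\beta y)^2\ge2\beta y$.

Substitute $y=dP_{\mu_z}/dP_\nu$ and integrate against $P_\nu$. This gives $\mathrm{KL}(P_\nu\|P_{\nu_z})\le\frac{\beta_z}2\mathrm{KL}(P_{\mu_z}\|P_\nu)$. Therefore

$$\mathbb E_{z\sim q'}\mathrm{KL}(P_\nu\|P_{\nu_z})\le\frac{8\varepsilon}W\,I(z;\tau)\le\frac{16\varepsilon\iota}g\,\mathbb E_\nu|\tau| .$$

Apply Lemma B.2. ∎

## Appendix C: Proof of Theorem 3.3

**Upper bound.** Let $0<n<N(\varepsilon,M)$. Choose $\mathcal V$ and $\Pi$ for which $n$ expected calls do not suffice. Let $\Theta$ consist of all pairs $(D,\pi)$ with $\pi\in\Pi$. The label is $z=\pi$, and an output $o\in\Pi$ has loss $V_D(\pi)-V_D(o)$.

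Every algorithm has expected regret above $\varepsilon$ or expected cost above $n$ on some task. Taking $\pi$ optimal for that task makes the loss non-negative. So Lemma B.1 applies with $\rho=\varepsilon$ and $\zeta=\varepsilon/n$. It gives a prior under which $I(\pi;\tau)\le\iota\,\mathbb E|\tau|$, with $\iota=2\log M/n$.

Sample $(D,\pi)$ from this prior, and then $(v,f)\sim D$. A draw is free, so $I(\pi;v)=0$. Let $\pi'$ be an independent copy of $\pi$. Given $v$, it has the same law as $\pi$ and is independent of $f$. The first conclusion of Lemma B.1 gives

$$\frac\varepsilon2\le\mathbb E\langle\pi(v)-\pi'(v),f-c_v\rangle=\mathbb E\big\langle\pi(v),f-\mathbb E[f\mid v]\big\rangle .$$

Fix a query $v_0$ of positive probability at which the conditional expectation of the last expression is at least $\varepsilon/2$.

Consider drawing once and running a given single-query experiment only if $v=v_0$. Its information and its expected cost both equal their conditional values times $\mathbb P(v=v_0)$. So the information bound also holds conditionally on $v=v_0$.

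Apply Lemma B.3 with $x_\pi=\pi(v_0)$, $g=\varepsilon/2$ and accuracy $\varepsilon/128$. It yields $n\le8\log M\cdot\bar N(\varepsilon/128)$.

**Lower bound.** Let $Q=\lfloor\log M/\log K\rfloor$, which we may assume is positive. Fix a shortlist $B$ and prices. Let $\mathcal V$ contain $Q$ queries with this shortlist and these prices, and let $\Pi=B^{\mathcal V}$. Take $n>N(\varepsilon,M)$ and a corresponding algorithm.

Given a prior over task-level tasks, place the real task at a uniformly random query. Simulate the other queries with independent tasks from the prior, and make all $Q$ queries equally likely. Run the algorithm, and output an arm sampled from its choice at the real query.

By symmetry, the average regret is at most $\varepsilon$ and the average number of real calls is at most $n/Q$. So for every prior, some algorithm has average value of $\mathrm{regret}+(\varepsilon Q/n)|\tau|$ at most $2\varepsilon$. By the separation argument in Lemma B.1, one algorithm has expected value below $3\varepsilon$ on every task. Both terms are non-negative, so $N_0(3\varepsilon)\le3n/Q$.

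All constructions here and in Appendix B respect a cap of $r\ge1$ calls per draw. ∎

## Appendix D: Proof of the Lower Bound in Theorem 3.2

We prove that, for $\varepsilon<1/1024$,

$$\Phi(1024\varepsilon)\le CL^3\,\bar N(\varepsilon).\tag{6}$$

For $M\ge K$, Theorem 3.3 gives $N_0(3\varepsilon)\le6\log K\cdot N(\varepsilon,M)/\log M$. Applying (6) at $3\varepsilon$ then proves the theorem. If $3\varepsilon\ge1/1024$, the theorem's lower bound is trivial.

### D.1 The Top-$m$ Term

Let $\eta\ge256\varepsilon$ and $T=T(\eta)\ge1$. Choose $B,c,m$ for which $T-1$ calls do not suffice. By truncation, every algorithm has some $f$ on which, with probability above $1/2$, it makes at least $T$ calls or has aggregate regret above $\eta$.

Fix a top-$m$ set $U(f)$ for each $f$. Apply Lemma B.1 with $\Theta=\mathcal G$, where the task for $f$ is a point mass. The loss is aggregate regret, and the label $z\in\mathcal A$ is uniform on $U(f)$. Take $\rho=\eta/2$ and $\zeta=\eta/T$. We obtain a prior $\nu$ with information rate $\iota=4\log K/T$, under which every fixed $m$-set has expected loss at least $\eta/4$.

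Average this loss over the set $U(f')$, where $f'\sim\nu$ is independent of $f$. This gives

$$\frac\eta4\le\mathbb E(f-c)(z)-\mathbb E(\bar f_\nu-c)(z)=\mathbb E\,(f-\bar f_\nu)(z).$$

Lemma B.3, with $x_z$ the point mass at $z$, yields

$$\frac\eta\varepsilon\,T(\eta)\le4096\log K\cdot\bar N(\varepsilon).\tag{7}$$

### D.2 The Entropy Term

Arms $a_1,\dots,a_d$ are *shattered with margin* $\gamma$ if there are thresholds $t_i$ and functions $f_\sigma$ in the class, for $\sigma\in\{\pm1\}^d$, with $\sigma_i(f_\sigma(a_i)-t_i)\ge\gamma$ for all $i$.

We use the following theorem of Alon et al. (1997); see Anthony and Bartlett (1999, Theorem 12.8). Consider a $[0,1]$-valued class on at most $K$ points, and let $\gamma\le1$. If its largest set shattered with margin $\gamma/4$ has size $d\ge1$, then its sup-norm covering number at radius $\gamma$ is at most $\exp(Cd\log^2(2K/\gamma))$.

**Lemma D.1.** *Suppose that $H(\delta)>0$. Then there are a shortlist $B$, a radius $r>\delta/2$ and a sup-norm ball of radius $r$ in $\mathbb R^B$ with the following property. The members of $\mathcal G|_B$ in the ball shatter $d\ge1$ arms with margin $r/16$, and $H(\delta)\le Cd\log^3(2K/\delta)$.*

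*Proof.* Note that $\delta<1$. Fix a shortlist attaining $H(\delta)$. For each power of two $r\in(\delta/2,1/2]$, let $n_r$ be the largest size of an $(r/2)$-separated subset of $\mathcal G|_B$ within a ball of radius $r$.

The part of the class in any ball of radius $r$ is covered by $n_r$ balls of radius $r/2$. The whole class lies in one ball of radius $1/2$. Iterating, it is covered by $\prod_rn_r$ balls of diameter at most $\delta$. So $\log n_r\ge H(\delta)/\log_2(2/\delta)$ for some $r$.

The corresponding separated set has at least two members, so it shatters at least one arm with margin $r/16$. Covering it at radius $r/4$ takes $n_r$ balls. Apply the cited theorem to this set. ∎

Let $g$ be the center of the ball. For any law of $\sigma$ and any single-query experiment on $f_\sigma$, comparison with the same experiment run on $g$ gives

$$I(\sigma;\tau)\le\mathbb E_\sigma\mathrm{KL}(P_{f_\sigma}\|P_g)\le\tfrac12r^2\,\mathbb E|\tau|.\tag{8}$$

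Suppose that $H(1024\varepsilon)>0$. Apply Lemma D.1 with $\delta=1024\varepsilon$, and put $\beta=256\varepsilon/r\le1/2$. Let $\nu$ be the law of $f_\sigma$ for uniform $\sigma$. Let $\nu_i$ be its law when $\sigma$ has density $1+\beta\sigma_i$. Then

$$\bar f_{\nu_i}(a_i)-\bar f_\nu(a_i)=\beta\,\mathbb E[\sigma_i(f_\sigma(a_i)-t_i)]\ge16\varepsilon .$$

Put $e_i=\mathbb E[\sigma_i\mid\tau]$ under uniform $\sigma$, so that $dP_{\nu_i}/dP_\nu=1+\beta e_i$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we have $\mathrm{KL}(P_\nu\|P_{\nu_i})\le\beta^2\,\mathbb Ee_i^2$. By Pinsker's inequality, independence of the signs, and (8),

$$\sum_i\mathbb Ee_i^2\le2\sum_iI(\sigma_i;\tau)\le2I(\sigma;\tau)\le r^2\,\mathbb E|\tau| .$$

So Lemma B.2 applies with $i$ uniform, $x_i$ the point mass at $a_i$, and $\iota=(256\varepsilon)^2/d$. It gives $d\le C\varepsilon^2\bar N(\varepsilon)$. Hence $H(1024\varepsilon)\le CL^3\varepsilon^2\bar N(\varepsilon)$. Together with (7), this proves (6). ∎

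## Appendix E: Proofs for Section 4

### E.1 Proof of Corollary 4.1

We first show that the numbers in Lemma D.1 satisfy

$$d\le C\big(1+r^2T(r/160)\big).$$

Assume that $d\ge2$, and put $m=\lfloor d/2\rfloor$. Use price $t_i$ on $a_i$ and price $1$ elsewhere. Choose $\sigma$ uniformly among the vectors with $m$ positive entries. The $m$ positive arms have utility at least $r/16$, and all other arms have utility at most $0$.

A set with aggregate regret at most $r/160$ therefore contains at least $0.9m$ positive arms. By Hoeffding's inequality for sampling without replacement, a fixed $m$-set does so with probability at most $e^{-0.32m}$. Fano's inequality and (8) give $0.16m-\log2\le\frac12r^2T(r/160)$, which proves the claim.

Take $\delta=\varepsilon$ in Lemma D.1. Since $r>\varepsilon/2$ and $\omega\ge2$, we get $H(\varepsilon)\le C^\omega L^3b\,\varepsilon^{2-\omega}$. The first term of $\Phi(\varepsilon)$ is at most $b\,\varepsilon^{-\omega}$. Thus $\Phi(\varepsilon)\le C^\omega L^3b\,\varepsilon^{-\omega}$ for all $\varepsilon\le1/2$, and Theorem 3.2 gives the result. ∎

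### E.2 Proof of Corollary 4.2

For $\varepsilon<1$ we have $H(\varepsilon)=\log|\mathcal G|$. By Sauer's lemma, this lies between $d\log2$ and $d\log(K+1)$. By Theorem 3.2, it suffices to prove

$$T(1/2)\ge s/4\quad\text{if }s\ge4,\qquad\qquad\eta\,T(\eta)\le Cs\log^3(2K)\quad\text{for }\eta\le1 .$$

**Lower bound on $T$.** Use the shortlist $\{a_1,\dots,a_s\}$, zero prices and $m=1$. Compare each $f_i$ with the zero function. For an algorithm with at most $n$ calls, the divergences $\mathrm{KL}(P_0\|P_{f_i})$ sum to at most $n/2$. By Pinsker's inequality, its average success probability is at most $1/s+\sqrt{n/(4s)}$. Success probability $1/2$ forces $n\ge s/4$.

**Upper bound on $T$.** If $s=0$, the only reward function is zero, so assume that $s\ge1$. Read each required label by averaging $C\log(2K)$ calls, and store it. All labels are correct with probability at least $0.8$. We analyze the run with correct labels.

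Order the shortlist by increasing price. Let $W$ be the set of arms labelled $1$ by some function in $\mathcal G$ that agrees with the labels seen so far. This set only shrinks, and it contains $\{f=1\}$.

Run $\lceil\log_2K\rceil+1$ rounds. In each round, for every $i=0,\dots,\lceil\log_2K\rceil$, label $n=\lceil16s/\eta\rceil$ independent uniform samples from the first $\min(2^i,|W|)$ arms of $W$. Update $W$ at the end of the round, and stop early if it is empty.

The analysis uses a leave-one-out argument. Among $n+1$ independent samples, call a sample *bad* if its label is $0$ but some function agreeing with $f$ on the other $n$ samples labels it $1$. The bad samples and their functions satisfy the definition of $s$, so there are at most $s$ of them. By symmetry, after $n$ samples the expected mass of $W\cap\{f=0\}$ under the sampling distribution is at most $s/(n+1)$.

Let $P$ be the shortest prefix of the shortlist containing $m$ arms with $f=1$. If there is none, let $P$ be the whole shortlist. Let $x=|W\cap P\cap\{f=0\}|$. In each round, one of the sampled sets contains $W\cap P$ and has size at most $2(m+x)$. So the next value $x'$ satisfies

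$$\mathbb E[x'\mid\text{past}]\le\eta(m+x)/8 .$$

At the end, $\mathbb Ex\le\eta m/7+\eta/8$. Hence $x\le\eta m$ with probability at least $0.73$.

List the arms of $W$ in price order, followed by the other arms in price order. Output the first $m$. This set maximizes the sum of $\mathbf 1_W-c$, which dominates $f-c$. Its members in $W$ all lie in $P$, so its aggregate regret is at most $x/m$. The overall success probability exceeds $1/2$, and the cost is at most $Cs\log^3(2K)/\eta$. ∎

**The two examples.** Since $n\ge k+r$, different sets $R$ give different functions. So $r\log2\le\log|\mathcal G|\le r\log(n+1)$ for both classes, and $d=\widetilde\Theta(r)$.

For helpful demonstrations, take pairs $(S_i,R_i)$ that witness $s$, and choose $e_i\in S_i\cap R_i$. Then $e_i\notin S_j$ for $j\ne i$. So the $e_i$ are distinct and $S_1$ omits $s-1$ of them, which gives $s\le n-k+1$. Equality holds for sets $S_i$ with a common core of size $k-1$ and singletons $R_i$.

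For misleading demonstrations, the condition is that $S_j\cap R_i=\emptyset$ exactly when $i=j$. Bollobás (1965) proved that there are at most $\binom{k+r}k$ such pairs when $|S_i|\le k$ and $|R_i|\le r$. Complementary pairs in a set of size $k+r$ attain this bound.

### E.3 Proof of Proposition 4.3

With replay, $Cd\log d$ calls to the basis vectors identify $f$ with probability at least $1/2$. Also $H\le d$ and $L\le Cd$. The upper bounds follow from Theorem 3.2, since $N_0(\varepsilon)\le N(\varepsilon,K)$.

For $z\in\mathcal A$, let task $z$ choose $f$ uniformly subject to $f(z)=1$. Arm $z$ has mean $1$, and every other arm has mean $1/2$. Suppose that an algorithm has expected regret at most $1/16$ and at most $n$ expected calls. Sample an arm from its output, and stop it if it would exceed $8n$ calls. On task $z$ it then returns $z$ with probability at least $3/4$. We may give it noiseless labels.

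Let $F$ be the union, over draws, of the non-zero vectors spanned by the arms called on that draw. Then $|F|\le8n2^r$. A transcript with $z\notin F$ has the same probability under task $z$ as when $f$ is uniform on $\mathcal G$. In the latter case the transcript is independent of $z$.

For uniform $z$, the event that $z\notin F$ and the output differs from $z$ thus has probability at least $1-(8n2^r+1)/(2^d-1)$. This is at most $1/4$, so

$$8n2^r+1\ge\tfrac34(2^d-1).$$

For $d\ge3$ this gives $n\ge2^{d-r-4}$. ∎
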